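# One Biased Coin: Smooth Rotary Transformers Can Need Stretched-Exponential Time to Learn a Stack Update by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer that is shown the current contents of a stack seems to have little left to learn. We prove that obsolete history can nevertheless make gradient descent superpolynomially slow. We supervise one binary decision in the update of a unary stack of capacity two; its answer is visible five tokens before the query. The models are causal softmax Transformers of any fixed depth, with analytic activations such as GELU or SwiGLU and fixed rotary frequencies. A history consists of $n$ random choices. All are fair except the last, whose bias is at most $n^{-c}$ and is tailored to the frequencies. On this distribution, every model with dimensions and weight norm at most $n^c$ has correlation at most $\exp(-n^c)$ with the answer. From every initialization of norm at most $n^{c/4}$, gradient flow and small-step gradient descent on the population loss stay at chance for time $\exp(n^c/5)$. With inverse-polynomial weight decay they stay at chance forever, and small-step SGD does so for stretched-exponential time with high probability. Yet with standard rotary frequencies, one head of polynomial norm solves the task, and once it is supplied the readout is learned in a number of steps independent of $n$. The results are asymptotic, and $c>0$ depends on the architecture and the number of frequencies.

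## 1 Introduction

Writing intermediate states into the context is a common way to give a Transformer memory. It removes the need to reconstruct the current state, but it leaves every earlier state in view. Anonymous (2026) study this arrangement for bounded stacks. They construct a Transformer that performs each update exactly, and they observe that training reliably finds the output rule when the attention stages are supplied. It is much less reliable when attention must be learned. They leave open whether there is an intrinsic barrier to learning this routing computation.

Existing theory does not supply such a barrier. Dilution bounds show that a fixed model eventually loses sensitivity to any one token (Hahn, 2020), but training can enlarge the weights. Length-generalization results concern inputs longer than those seen in training (X. Huang et al., 2025; Kraus et al., 2026). Superpolynomial lower bounds for gradient methods typically concern targets such as parities, about which no small set of coordinates is informative (Shalev-Shwartz et al., 2017; Abbe & Sandon, 2020). In an explicit-state update, a single token can determine the answer.

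We show that a barrier exists even then, at the training length and with correct labels. The idea is to make the obsolete history cancel the current state. Unless its weights are large, a smooth rotary Transformer responds to the latest state in a way that can be extrapolated from its responses to earlier ones. The extrapolation rule is the same for all weights. A weak correlation between the latest state and its predecessors can therefore remove the training signal for all these models at once.

Our results concern fixed depth, analytic activations, fixed positional frequencies, and one supervised decision per history:

- **One slightly biased choice hides an explicit state.** On an almost uniform distribution of legal histories, all models below a polynomial size threshold have stretched-exponentially small advantage (Theorem 1).
- **End-to-end training stays at chance.** From every initialization of moderate norm, gradient flow and small-step gradient descent need stretched-exponential time. Inverse-polynomial weight decay traps them permanently and also stalls small-step SGD (Theorem 2).
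- **Supplying the routing removes the difficulty.** With standard rotary frequencies, an exact solution of polynomial norm exists. Its readout is learned at a cost independent of history length (Proposition 1).

To our knowledge, this is the first superpolynomial lower bound on the training time of multi-layer softmax Transformers for a target determined by one input token. It uses no hidden target, injected gradient noise, or complexity assumption.

## 2 Representing the update

### 2.1 A family of explicit-state histories

We use the serialization of Anonymous (2026). Every action is followed by the complete resulting stack, and POP leaves an empty stack unchanged. Consider two blocks of eleven tokens:

$$B_{+}=\texttt{POP [ ] POP [ ] PUSH A [ A ]},\qquad B_{-}=\texttt{POP [ ] PUSH A [ A ] POP [ ]}.$$

Both are legal from depth zero or one. The first ends at depth one and the second at depth zero. For $x\in\{\pm1\}^n$, the input is

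$$\texttt{BOS [ ]}\ B_{x_1}\cdots B_{x_n}\ \texttt{PUSH A [ A}. \tag{1}$$

It has $N=11n+7$ tokens and ends partway through the next stack. The correct continuation is `A` if $x_n=1$ and `]` if $x_n=-1$. The first $n-1$ blocks are obsolete. In fact, $x_n=1$ exactly when token $N-5$ is `A`.

### 2.2 Smooth Transformers

A *token map* is a composition of the following operations on vectors:

- trainable affine maps;
- concatenation, selection of coordinates, sums, coordinatewise products, and scaling by fixed numbers in $[-1,1]$;
- a real coordinatewise activation that extends holomorphically, with at most polynomial growth, to a strip around the real axis;
- LayerNorm or RMSNorm with a fixed stabilizer $\epsilon_{\rm norm}>0$.

This includes GELU, SwiGLU, tanh, residual connections, and query–key normalization. It excludes ReLU.

Fix frequencies $\omega\in\mathbb R^r$ and give position $t$ the phase $\varphi_t=t\omega$. The initial state $h_t^0$ is a token map of the one-hot token and $(\cos\varphi_t,\sin\varphi_t)$. Each head of layer $\ell$ computes

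$$q_t=U(\varphi_t)Q(h_t^{\ell-1}),\quad k_t=U(\varphi_t)K(h_t^{\ell-1}),\quad o_t=\frac{\sum_{s\le t}e^{q_t\cdot k_s}\,V(h_s^{\ell-1})}{\sum_{s\le t}e^{q_t\cdot k_s}}. \tag{2}$$

Here $Q,K,V$ are token maps, and $U(\varphi)$ rotates disjoint coordinate pairs by entries of $\varphi$. The state $h_t^\ell$ is a token map of $h_t^{\ell-1}$ and the concatenated head outputs. Rotary encodings (Su et al., 2021), sinusoidal encodings, and no positional encoding ($r=0$) are all covered.

The logit of `A` against `]` is $f_\theta(x)=w\cdot h_N^L$. We write $\theta=(u,w)$, where $u$ contains all parameters other than the readout $w$.

A *design* fixes the depth $L$, the activations, the stabilizer, and a bound on the number of operations per token map. A model has *size at most $R$* if all its dimensions, its number of heads, and the Euclidean norm $\|\theta\|$ are at most $R$. Arithmetic is exact.

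For a distribution $\mu$ on $x$, define

$$\mathcal L(\theta)=\mathbb E_\mu\log\big(1+e^{-x_nf_\theta(x)}\big),\qquad \operatorname{acc}(\theta)=\mathbb E_\mu\frac1{1+e^{-x_nf_\theta(x)}}.$$

Thus $\operatorname{acc}$ is the probability that a sampled continuation is correct.

### 2.3 One supplied head makes learning easy

**Proposition 1 (Supplied routing).** *Consider an ordinary residual Transformer of width between $3$ and $n$, either unnormalized or with RMSNorm before each sublayer and the readout. Suppose a first-layer head rotates a coordinate pair at frequency $1$, as in standard rotary encodings. There is a setting $u^*$ with $\|u^*\|\le n^{C_0}$ such that:*

1. *A readout of norm $O(1)$ gives $x_nf_\theta(x)\ge1$ for every $x$.*
2. *For every $\mu$ and $0<\delta<1/2$, gradient descent on $w$ alone, from zero and with a constant step size, reaches loss $\delta$ in $O(\delta^{-1}\log^2(1/\delta))$ steps.*

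*The constants do not depend on $n$ or $\mu$.*

The head attends to position $N-5$ (Appendix A.1).

## 3 Learning to read the current state

### 3.1 Obsolete history can cancel the training signal

**Theorem 1 (A hidden explicit state).** *For every design there are constants $C,R_0$ with the following property. Let $R\ge R_0$, let $\omega\in\mathbb R^r$ with $r\le R$, and let $n\ge R^{C(r+1)}$. There is a distribution $\mu$, depending only on the design, $R$, $\omega$, and $n$, under which $x_1,\dots,x_{n-1}$ are independent fair signs and*

$$\big|\mathbb E_\mu[x_n\mid x_1,\dots,x_{n-1}]\big|\le 1/R.$$

*Under $\mu$, every model with this design, these frequencies, and size at most $R$ satisfies*

$$\big|\mathbb E_\mu[x_nf_\theta(x)]\big|\le e^{-R},\qquad \mathcal L(\theta)\ge\log2-e^{-R},\qquad \big|\operatorname{acc}(\theta)-\tfrac12\big|\le e^{-R}. \tag{3}$$

We say that a model satisfying (3) is *at chance*. For fixed $\omega$, we may take $R=n^c$ with $c=1/(C(r+1))$. Every history then has its uniform probability up to a factor $1\pm n^{-c}$.

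The distribution is explicit. The conditional mean of $x_n$ is a clipped linear form $\sum_{s\ge1}c_sx_{n-s}$.

The proof has three steps. First, a recent token has many older near-copies, so a short final window receives little attention in every layer. Second, the output can be expanded in this small attention mass. Up to an exponentially small error, it is a linear combination of phase-weighted subsequence counts in the window. Third, the correlations of these counts with $x_n,x_{n-1},\dots$ obey one common linear recurrence. We find such a recurrence with very small coefficients and use them as the $c_s$ (Appendices A.2–A.6).

### 3.2 Gradient descent does not cross the plateau

Theorem 1 alone does not give a superpolynomial training time. The plateau has only polynomial radius, and the usual $O(\sqrt t)$ bound on the displacement of gradient flow would let the weights leave it in polynomial time. A linear readout gives a much stronger bound.

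We train all parameters on $\mathcal L(\theta)+\frac\lambda2\|\theta\|^2$, where $0\le\lambda\le1$.

**Theorem 2 (A barrier to acquisition).** *Take the setting and distribution of Theorem 1, with $C,R_0$ sufficiently large. Let all dimensions and the number of heads be at most $R$. From every initialization with $\|\theta_0\|\le R^{1/4}$:*

1. *Gradient flow is at chance up to time $e^{R/5}$. Gradient descent with step sizes at most $R^{-C}$ is at chance for its first $e^{R/5}$ steps. This includes $\lambda=0$.*
2. *If $\lambda\ge e^{-R/4}$, both remain at chance forever.*
3. *If $\lambda\ge e^{-R/4}$, SGD with fresh batches of any size and constant step size $\eta\le(\lambda/R)^C$ is at chance for its first $e^R/\eta$ steps, with probability at least $1-e^{-R}$.*

The mechanism is simplest for gradient flow with $\lambda=0$. Whenever the loss exceeds $\log 2$, the readout shrinks, so the time integral of the excess loss is bounded by the initial readout. The loss also cannot fall appreciably below $\log2$. Together these facts bound the length of the entire trajectory over an exponentially long time (Appendix A.7).

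The failure is one of optimization. Fix an architecture from Proposition 1 and take $\lambda=n^{-2C_0-1}$. The parameters $u^*$ with a readout of norm $O(\log n)$ have regularized loss $O(1/n)$. Every global minimizer therefore has loss $O(1/n)$. For large $n$, part 2 says that training never leaves chance.

## 4 Using explicit state

Anonymous (2026) ask that an update be correct and unaffected by obsolete history. Theorem 1 limits how well a model of moderate size can meet this requirement, however it was trained.

**Corollary 1 (State use and history sensitivity).** *In the setting of Theorem 1, consider a model of size at most $R$.*

1. *Some input has margin $x_nf_\theta(x)\le e^{-R}$.*
2. *If changing the obsolete blocks never changes the logit by more than $\delta$, then changing the current block never changes it by more than $2\delta+2e^{-R}$.*

*Proof.* The first claim follows from (3). The distribution in Appendix A.6 is invariant under $x\mapsto-x$, so $x_n$ is balanced. By (3), the means of $f_\theta$ conditional on the two values of $x_n$ differ by at most $2e^{-R}$. Each logit is within $\delta$ of its conditional mean. ∎

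Thus a model cannot avoid dilution by reading the current state faintly but cleanly. Up to an exponentially small error, its sensitivity to obsolete history is at least half its sensitivity to the current state.

## 5 Discussion and conclusion

For one stack update, we have separated the cost of learning a readout from the cost of learning the attention that feeds it. The first is independent of history length. The second can be stretched-exponential, although an exact solution of polynomial norm exists.

Two extensions follow from the same proofs. The bounds in (3) are linear in $\mu$, so both theorems hold for any mixture of the hard distributions over lengths above the threshold. Also, the lower bounds use no property of $B_\pm$ except their equal length. With different constants, they apply to any two equal-length blocks between a fixed nonempty prefix and suffix. This includes state extraction and previous-token prediction.

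The results have several limits.

- **Distribution.** The bias is tuned to $\omega$. We prove no superpolynomial bound for the exactly uniform distribution.
- **Supervision.** The loss covers one two-way decision per history. We do not treat losses on all transitions of a trace. Our accuracy bound concerns sampling; for greedy decoding we prove only the margin bound of Corollary 1.
- **Optimizer.** Adam, large steps, and SGD without weight decay are not covered.
- **Architecture.** We do not cover ReLU, sliding windows, recency biases, or other position features. In particular, the compiled network of Anonymous (2026) lies outside our class.
- **Scale.** The threshold $R^{C(r+1)}$ is far beyond practical lengths for models with dozens of frequencies. The theorems establish that a barrier exists, and do not explain any particular training run.

Within these limits, an explicit state, a one-token rule, and nearly uniform data do not together guarantee efficient learning.

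## References

E. Abbe, S. Bengio, A. Lotfi, C. Sandon, and O. Saremi. How far can Transformers reason? The globality barrier and inductive scratchpad. arXiv:2406.06467, 2024.

E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113, 2022.

E. Abbe, E. Cornacchia, J. Hązła, and C. Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. arXiv:2202.12846, 2022.

E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

Anonymous. Work on stacks: Transformers can do pushdown updates but struggle to learn them. Submission to ICLR 2027, 2026.

F. Barbero et al. Transformers need glasses! Information over-squashing in language tasks. arXiv:2406.04267, 2024.

K. Blumer, D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian, and A. Tomkins. Asymptotic behavior of Transformers. arXiv:2610.19358, 2026.

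M. Fliess. Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bulletin de la Société Mathématique de France*, 109, 1981.

C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

M. Hahn. Theoretical limitations of self-attention in neural sequence models. *Transactions of the ACL*, 8, 2020.

M. Hahn and M. Rofin. Why are sensitive functions hard for Transformers? arXiv:2402.09963, 2024.

Y. Han and D. Ghoshdastidar. Training dynamics of Transformers on unbounded inputs: Attention learning can lag output layer learning. arXiv:2610.20337, 2026.

X. Huang et al. A formal framework for understanding length generalization in Transformers. *ICLR*, 2025.

Y. Huang, Z. Wen, A. Singh, Y. Chi, and Y. Chen. Transformers provably learn chain-of-thought reasoning with length generalization. arXiv:2511.07378, 2025.

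I. Krasikov and Y. Roditty. On a reconstruction problem for sequences. *Journal of Combinatorial Theory A*, 77, 1997.

O. Kraus, Y. Sarrof, Y. Yao, A. Koller, and M. Hahn. Barriers to universal reasoning with Transformers (and how to overcome them). arXiv:2604.25800, 2026.

M. Lachance, E. B. Saff, and R. S. Varga. Inequalities for polynomials with a prescribed zero. *Mathematische Zeitschrift*, 168, 1979.

B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Exposing attention glitches with flip-flop language modeling. *NeurIPS*, 2023.

K. Mahler. On the approximation of π. *Indagationes Mathematicae*, 15, 1953.

E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. The connection between approximation, depth separation and learnability in neural networks. *COLT*, 2021.

A. Mateescu, A. Salomaa, K. Salomaa, and S. Yu. A sharpening of the Parikh mapping. *RAIRO Theoretical Informatics and Applications*, 35, 2001.

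I. Safran and J. D. Lee. Optimization-based separations for neural networks. *COLT*, 2022.

S. Shalev-Shwartz, O. Shamir, and S. Shammah. Failures of gradient-based deep learning. *ICML*, 2017.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

J. Su, Y. Lu, S. Pan, A. Murtadha, B. Wen, and Y. Liu. RoFormer: Enhanced Transformer with rotary position embedding. arXiv:2104.09864, 2021.

## A Construction and proofs

We write $\operatorname{poly}(R)$ for a power of $R$ whose exponent depends only on the design. Inequalities involving $R$ are asserted for $R\ge R_0$. The letter $F$ stands for either $f_\theta$ or $\tanh(f_\theta/2)$.

### A.1 Proof of Proposition 1

Embed `A` as $(1,1,0)$ and every other token as $(1,-1,0)$, padded with zeros. These vectors have equal norm. RMSNorm therefore multiplies them by a common factor, which we absorb into the projections.

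In the pair rotated at frequency $1$, use the key $(1,0)$ and the query $\beta(\cos5,-\sin5)$. At the last position, the score of key $s$ is $\beta\cos(N-5-s)$.

Mahler (1953) proved that $|\pi-p/q|>q^{-42}$ for all integers $p,q\ge2$. Hence every integer $j$ with $1\le|j|\le N$ is at distance at least $N^{-41}$ from $2\pi\mathbb Z$, and $1-\cos j\ge N^{-82}/5$. With $\beta=N^{84}$, the attention mass outside position $N-5$ is at most $Ne^{-N^2/5}\le1/4$.

Let the head copy the second coordinate into the third, and set all other sublayers to zero. The third coordinate at position $N$ then has sign $x_n$ and magnitude at least $1/2$. A final RMSNorm rescales the state by a factor between $(1+\epsilon_{\rm norm})^{-1/2}$ and $\epsilon_{\rm norm}^{-1/2}$. This proves part 1.

With $u^*$ fixed, the loss is convex and $O(1)$-smooth in $w$. For a small constant step $\eta$, gradient descent from zero satisfies $\mathcal L(w_k)\le\mathcal L(w^*)+\|w^*\|^2/(2\eta k)$ for every $w^*$. Taking $w^*$ to be $\log(2/\delta)$ times the readout of part 1 proves part 2. ∎

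### A.2 Complex perturbations of the forward pass

At complex arguments we use the same formulas, with bilinear dot products and the principal square root.

**Token maps.** Fix real parameters of size at most $R$ and a real input of norm at most $\operatorname{poly}(R)$. A token map is holomorphic in its parameters and input within distance $1/\operatorname{poly}(R)$ of this point. Its norm and Lipschitz constant there are at most $\operatorname{poly}(R)$.

To see this, check each operation. Affine maps, sums, and products are polynomials. The argument of an activation stays in its strip. In a normalization, the quantity under the square root is at least $\epsilon_{\rm norm}$ at the real point and moves by less than $\epsilon_{\rm norm}/2$. Cauchy's estimate gives the Lipschitz bounds, and the property survives a bounded number of compositions.

Real attention outputs are convex combinations. All real states, queries, keys, values, and scores are therefore bounded by $\operatorname{poly}(R)$, at every input length.

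**Weighted passes.** Let $W$ be a set of positions containing neither the first nor the last. Give each $s\in W$ an arbitrary phase $\varphi_s$ and a weight $z_s\in\mathbb C$. The weight multiplies the term of $s$ in both sums of (2), in every head and layer. Outside $W$, put $z_s=1$.

A *base pass* has real parameters of size at most $R$, real phases, and weights on $W$ that are either all one or all zero. Its *exposure* is the maximum, over layers, heads, and positions $t$, of

$$\frac{\sum_{s\in W,\,s\le t}e^{q_t\cdot k_s}}{\sum_{s\le t}z_se^{q_t\cdot k_s}}.$$

**Lemma 1 (Stability).** *There is $\Lambda_0=\operatorname{poly}(R)$ such that the following holds for all $\Lambda\ge\Lambda_0$ and $\rho>0$. Suppose a base pass has exposure at most $1/(\rho\Lambda)$. Allow complex changes of at most $1/\Lambda$ in $\theta$ and in each phase coordinate on $W$, and of at most $\rho$ in each weight on $W$. On this region, $F$ is holomorphic and $|F|\le\Lambda$.*

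*Proof.* We show by induction on layers that every state is holomorphic and within $\operatorname{poly}(R)/\Lambda$ of its base value. This holds for the embeddings. If it holds at the input of a layer, all values and scores move by at most some $\delta=\operatorname{poly}(R)/\Lambda$. For large $\Lambda_0$ we may assume $1/\Lambda\le\delta\le1/10$.

Fix a query. Let $z_s^\circ$ be the base weights, and let $p_s$ be the exponentiated base score divided by the base denominator. Then $\sum_sz_s^\circ p_s=1$ and $\sum_{s\in W}p_s\le1/(\rho\Lambda)$. On the same scale, the perturbed coefficients are $z_sp_se^{\delta_s}$ with $|\delta_s|\le\delta$. Therefore

$$\sum_s\big|z_sp_se^{\delta_s}-z_s^\circ p_s\big|\le2\delta+3/\Lambda\le5\delta\le\tfrac12.$$

The normalized denominator is within $5\delta$ of one. So the head output is holomorphic and moves by at most $\operatorname{poly}(R)/\Lambda$. The token-map bounds complete the induction and apply to $F$. ∎

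Taking $W=\emptyset$ and $\Lambda=\Lambda_0$, Cauchy's estimate bounds the first two derivatives of $f_\theta$ in $\theta$ by $\operatorname{poly}(R)$, at every input length.

**Constants.** Fix an integer $\Lambda$ with $\max(\Lambda_0,R^3)\le\Lambda\le\operatorname{poly}(R)$. Choose it to bound the number of parameters and all scores in base passes. Choose it also to bound the per-example loss and the norms of its gradient and Hessian on $\|\theta\|\le R$. Put

$$\kappa=(\Lambda+1)^2(2\Lambda^4+1)^r,\qquad m=\kappa^5+1.$$

Since $r\le\Lambda^{1/3}$,

$$12m\Lambda\le e^\Lambda,\qquad(5\Lambda)^r\le e^\Lambda. \tag{4}$$

From now on, the window $W$ consists of the tokens of the last $m$ blocks. It excludes the four final tokens of (1).

### A.3 Recent blocks receive little attention

Scores may be polynomially large in $R$, so a direct bound on softmax weights would require $n$ to be exponential in $R$. We use the recurrence of phases instead.

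**Lemma 2 (Dilution at every layer).** *There is an integer $\gamma\le\operatorname{poly}(R)^{r+1}$ such that the following holds when $n\ge m\gamma^L$. With probability at least $1-Le^{-m}$ over uniform $x_1,\dots,x_{n-m}$, the ordinary forward pass has exposure at most $1/(4\Lambda)$, for all values of the last $m$ signs and all models of size at most $R$.*

*Proof.* Let $\delta=1/\operatorname{poly}(R)$ be sufficiently small, and in particular at most $1/(4\Lambda)$. The polynomial factors below do not depend on $\delta$. Set $\gamma=\lceil40(8/\delta)^{r+1}\rceil$ and $n_\ell=m\gamma^{L-\ell}$. Let $W_\ell$ contain the tokens of the last $n_\ell$ blocks, so that $W_0\supset\dots\supset W_L=W$.

Call two positions *twins* if they hold the same token and their phases differ by at most $\delta$ in each coordinate, modulo $2\pi$.

**Twins are plentiful.** Fix $1\le\ell\le L$. Partition the phase torus into at most $(8/\delta)^r$ cubes of side at most $\delta$. Some cube contains $11j\omega$ for at least $160n_\ell/\delta$ integers $j\in[0,n_{\ell-1}/2]$. Subtract the smallest of these integers from each, and discard the results below $n_\ell$. At least $132n_\ell/\delta$ shifts $j\in[n_\ell,n_{\ell-1}/2]$ remain, each with $11j\omega$ within $\delta$ of zero.

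Moving a block of $W_\ell$ backward by such a shift lands in $W_{\ell-1}\setminus W_\ell$, where the signs are among $x_1,\dots,x_{n-m}$. Fix the block and a sign. By Hoeffding's inequality, at least a quarter of the destinations carry that sign, except with probability $e^{-16n_\ell}$.

A union bound over blocks, both signs, and layers gives failure probability at most $\sum_\ell2n_\ell e^{-16n_\ell}\le Le^{-m}$. Otherwise, whatever the last $m$ signs are, every position in $W_\ell$ has at least $33n_\ell/\delta=3|W_\ell|/\delta$ twins in $W_{\ell-1}\setminus W_\ell$.

**Twins stay close.** We prove by induction that twins in $W_\ell$ have states $h^\ell$ within $\operatorname{poly}(R)\delta$. This is immediate for $\ell=0$.

Assume it for $\ell-1$. In layer $\ell$, twins in $W_{\ell-1}$ have rotated queries and keys within $\operatorname{poly}(R)\delta$. For small $\delta$, any query assigns them scores differing by at most one. A query that sees $s\in W_\ell$ also sees all its twins in $W_{\ell-1}\setminus W_\ell$. Its attention weight on $s$ is therefore at most $e\delta/(3|W_\ell|)$. Hence

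$$\text{every query in layer }\ell\text{ places mass at most }\delta\text{ on }W_\ell. \tag{5}$$

Now take twins $t,t'\in W_\ell$. By (5), removing $W_\ell$ from their attention sums changes each output by at most $\operatorname{poly}(R)\delta$. After this removal they see the same keys and values, and their scores differ by at most $\operatorname{poly}(R)\delta$. Their head outputs and next states are thus within $\operatorname{poly}(R)\delta$.

This completes the induction. Since $W\subseteq W_\ell$, the lemma follows from (5). ∎

Call $x_1,\dots,x_{n-m}$ *good* when the conclusion of Lemma 2 holds.

### A.4 The output is a combination of subsequence counts

Number the window tokens $\sigma_1,\dots,\sigma_T$, where $T=11m$. A *pattern sum* is a function

$$S=\sum_{1\le t_1<\dots<t_p\le T}\ \prod_{j=1}^p\mathbf 1[\sigma_{t_j}=\tau_j]\;e^{\mathrm i\,t_j\,b_j\cdot\omega}. \tag{6}$$

Here $0\le p\le\Lambda$, the $\tau_j$ are tokens, and the $b_j\in\mathbb Z^r$ satisfy $\sum_j\|b_j\|_1\le\Lambda^4$.

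**Lemma 3 (Expansion).** *Fix good earlier signs and a model of size at most $R$. As a function of the last $m$ signs, $F$ is uniformly within $2e^{-\Lambda}$ of a linear combination of pattern sums.*

*Proof.* **Expansion in the weights.** Apply Lemma 1 to the ordinary pass with $\rho=4$. Then $F(z)=\sum_\nu a_\nu z^\nu$ is holomorphic and bounded by $\Lambda$ on the polydisc $|z_s|\le3$. Cauchy's estimate for $y\mapsto F(y,\dots,y)$ gives $|\sum_{|\nu|=j}a_\nu|\le\Lambda3^{-j}$. Thus

$$\Big|F(1,\dots,1)-\sum_{|\nu|\le\Lambda}a_\nu\Big|\le\Lambda3^{-\Lambda}\le e^{-\Lambda}. \tag{7}$$

Let $t_1<\dots<t_p$ be the support of $\nu$. To compute $a_\nu$, we may set all other window weights to zero. Those tokens then have no effect on any other position. The remaining positions enter (2) only through their tokens, phases, and order. Hence

$$a_\nu=A(\varphi_{t_1},\dots,\varphi_{t_p}),$$

where the function $A$ depends on the window only through the lists $(\nu_{t_j})_j$ and $(\sigma_{t_j})_j$.

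**Expansion in the phases.** Take a base pass with zero weights and arbitrary real phases on $W$. Every query sees BOS, so the exposure is at most $Te^{2\Lambda}$. By (4), Lemma 1 applies with $\rho=e^{-3\Lambda}$.

For $|\nu|\le\Lambda$, it follows that $A$ is holomorphic and bounded by $\Lambda e^{3\Lambda^2}$ when all imaginary parts are at most $1/\Lambda$ in absolute value. It is also $2\pi$-periodic. By shifting contours, its Fourier coefficient at $b\in\mathbb Z^{pr}$ has modulus at most $\Lambda e^{3\Lambda^2}e^{-\|b\|_1/\Lambda}$.

Since $\sum_{j\in\mathbb Z}e^{-|j|/(2\Lambda)}\le5\Lambda$, discarding the terms with $\|b\|_1>\Lambda^4$ changes $A$ by at most

$$\Lambda e^{3\Lambda^2}e^{-\Lambda^3/2}(5\Lambda)^{\Lambda r}\le\Lambda e^{4\Lambda^2-\Lambda^3/2}.$$

There are at most $(T+1)^\Lambda\le e^{\Lambda^2}$ indices $\nu$ in (7), so the total change is at most $e^{-\Lambda}$.

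Finally, substitute the true phases, which equal $t\omega$ plus a fixed offset. For each list of multiplicities, tokens, and Fourier indices, the sum over $t_1<\dots<t_p$ is a constant multiple of (6). ∎

### A.5 One filter cancels every pattern sum

**Lemma 4 (A small annihilating filter).** *There are real numbers $c_0=1,c_1,\dots,c_{m-1}$, depending only on $\Lambda$ and $\omega$, with $\sum_{s\ge1}c_s^2\le7/\kappa$, such that for uniform signs and every pattern sum $S$,*

$$\sum_{s=0}^{m-1}c_s\,\mathbb E[x_{n-s}S]=0.$$

*Proof.* **The filter.** Let $a=1-\kappa^{-2}$ and define

$$P(y)=1-\frac{1-a}{1-a^{\kappa^4}}\sum_{s=1}^{\kappa^4}a^{s-1}y^s.$$

Then $P(0)=1$ and $P(1)=0$. The coefficients of $P$ are within $2a^{\kappa^4}\le2e^{-\kappa^2}$, in $\ell_1$, of those of $(1-y)/(1-ay)$. For $|y|=1$,

$$|1-ay|^2=(1-a)^2+a|1-y|^2\ge\tfrac14(1+a)^2|1-y|^2.$$

Hence $|P(y)|\le2/(1+a)+2e^{-\kappa^2}\le1+3\kappa^{-2}$ on the unit circle. Set

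$$\Psi(y)=\prod_{b\in\mathbb Z^r,\ \|b\|_\infty\le\Lambda^4}P\big(e^{-11\mathrm i\,b\cdot\omega}y\big)^{(\Lambda+1)^2}=\sum_{s=0}^{m-1}c_sy^s.$$

There are $\kappa$ factors counted with multiplicity, so the degree is $\kappa^5=m-1$. The symmetry $b\mapsto-b$ makes the coefficients real, and $c_0=1$. On the unit circle $|\Psi|\le e^{3/\kappa}$. Parseval's identity gives $\sum_{s\ge1}c_s^2\le e^{6/\kappa}-1\le7/\kappa$.

**The recurrence.** Fix a pattern sum. Index matrices by $0,\dots,p$, and let $E_{jk}$ denote the matrix units. Put $d_k=\exp(\mathrm i\sum_{j>k}b_j\cdot\omega)$ and

$$M(\sigma)=\operatorname{diag}(d_0,\dots,d_p)\Big(I+\sum_{j=1}^p\mathbf 1[\sigma=\tau_j]E_{j-1,j}\Big).$$

Expand the $(0,p)$ entry of $M(\sigma_1)\cdots M(\sigma_T)$ over paths. A path that advances at times $t_1<\dots<t_p$ collects the factor $e^{\mathrm i b_j\cdot\omega}$ exactly $t_j$ times. This entry therefore equals $S$.

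Write the products over the blocks $B_\pm$ as $\bar M\pm\Delta$. Both products are upper triangular with diagonal $(d_k^{11})_k$. The same is true of $\bar M$, which is thus invertible. Define the linear map $\Phi(X)=\bar M^{-1}X\bar M$. By independence of the signs,

$$\mathbb E[x_{n-s}S]=\big(\bar M^{m-1-s}\Delta\bar M^s\big)_{0p}=\big(\bar M^{m-1}\Phi^s(\Delta)\big)_{0p}.$$

The map $\Phi$ acts on a space of dimension at most $(\Lambda+1)^2$. Its eigenvalues are the ratios $(d_k/d_j)^{11}$, each of the form $e^{11\mathrm i\,b\cdot\omega}$ with $\|b\|_\infty\le\Lambda^4$. The polynomial $\Psi$ vanishes to order at least $(\Lambda+1)^2$ at every such point. By the Cayley–Hamilton theorem, $\Psi(\Phi)=0$, which is the claimed identity. ∎

### A.6 Proof of Theorem 1

Choose $C$ so that $R^{C(r+1)}\ge m\gamma^L$. Let $\xi=\sum_{s=1}^{m-1}c_sx_{n-s}$, and let $\tilde\xi$ be $\xi$ clipped to $[-1/R,1/R]$. Define

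$$\mu(x)=2^{-n}\big(1+x_n\tilde\xi\big).$$

The first $n-1$ signs are uniform, and the conditional mean of $x_n$ is $\tilde\xi$. With $\mathbb E$ denoting uniform expectation,

$$\mathbb E_\mu[x_nF]=\mathbb E\big[(x_n+\tilde\xi)F\big].$$

Earlier signs that are not good contribute at most $2\Lambda Le^{-m}\le e^{-\Lambda}$. Condition now on good earlier signs.

Hoeffding's inequality gives $\Pr(|\xi|>1/R)\le2e^{-\kappa/(14R^2)}$. By Cauchy–Schwarz, replacing $\tilde\xi$ with $\xi$ costs at most

$$\Lambda\,(7/\kappa)^{1/2}\big(2e^{-\kappa/(14R^2)}\big)^{1/2}\le4e^{-\Lambda^{4/3}/28}\le e^{-\Lambda},$$

where we used $\kappa\ge\Lambda^2$ and $R^3\le\Lambda$. Replacing $F$ with the approximation of Lemma 3 costs at most $2e^{-\Lambda}\,\mathbb E|x_n+\xi|\le4e^{-\Lambda}$. What remains is zero by Lemma 4. Therefore

$$\big|\mathbb E_\mu[x_nF]\big|\le6e^{-\Lambda}\le e^{-R}.$$

Taking $F=f_\theta$ gives the correlation bound. The loss bound follows from $\log(1+e^{-a})\ge\log2-a/2$. The accuracy bound follows from $\operatorname{acc}=\frac12+\frac12\mathbb E_\mu[x_n\tanh(f_\theta/2)]$. ∎

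### A.7 Proof of Theorem 2

Write $X=\mathcal L-\log2$, $J=X+\frac\lambda2\|\theta\|^2$, and $g=\nabla J=(g_u,g_w)$. On the ball $\|\theta\|\le R$,

$$X\ge-e^{-R},\qquad w\cdot g_w\ge X+\lambda\|w\|^2,\qquad\|\nabla_u\mathcal L\|\le\Lambda\|w\|. \tag{8}$$

The first inequality is Theorem 1. The second holds because $\mathcal L$ is convex in $w$ and $\mathcal L(u,0)=\log2$. The third follows from $\nabla_u\mathcal L(u,0)=0$ and the Hessian bound. On the same ball, $g$ is bounded by $2\Lambda$ and is $2\Lambda$-Lipschitz.

One lemma handles all three algorithms. Set

$$\varepsilon=\max(\lambda,e^{-R}),\qquad\zeta=\frac{\varepsilon^2}{16\Lambda},\qquad t_*=\frac1{\varepsilon R^{5/4}}.$$

**Lemma 5 (Short trajectories).** *Let $\theta(t)$ be a continuous, piecewise $C^1$ path with $\|\theta(0)\|\le R^{1/4}$. Suppose that, until it first leaves the ball of radius $R/2$,*

$$\|\dot\theta+g(\theta)\|\le R^{-2}\|g(\theta)\|+\zeta. \tag{9}$$

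*Then $\|\theta(t)\|=O(R^{7/8})$ for $t\le t_*$, with an absolute implied constant. If $\lambda\ge e^{-R/4}$, this holds for all $t$.*

*Proof.* **Up to time $t_*$.** Let $t_1\le t_*$ be maximal such that $\|\theta\|\le R/2$ on $[0,t_1]$ and $\int_0^{t_1}\|g\|\le R$. All integrals below are over $[0,t_1]$.

Put $Y=J+2\varepsilon\ge\varepsilon$. By (9),

$$\dot Y\le-(1-R^{-2})\|g\|^2+\zeta\|g\|\le-\tfrac12\|g\|^2+\zeta^2. \tag{10}$$

Dividing by $Y$ and integrating gives

$$\int\frac{\|g\|^2}{Y}\le2\log\frac{Y(0)}\varepsilon+\frac{2\zeta^2t_*}\varepsilon=O(R).$$

By (8) and (9), $\frac d{dt}\frac12\|w\|^2\le-X+\|g\|/R+R\zeta$. Hence

$$\int X\le\tfrac12R^{1/2}+2\le R^{1/2}. \tag{11}$$

It follows that $\int Y\le R^{1/2}+(R^2+2)\varepsilon t_*=O(R^{3/4})$. By Cauchy–Schwarz,

$$\int\|g\|\le\Big(\int\frac{\|g\|^2}Y\Big)^{1/2}\Big(\int Y\Big)^{1/2}=O(R^{7/8}).$$

Thus $\|\theta(t)\|\le R^{1/4}+2\int\|g\|+\zeta t_*=O(R^{7/8})$ on $[0,t_1]$. Neither constraint defining $t_1$ is tight, so $t_1=t_*$.

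**After time $t_*$.** Suppose $\lambda\ge e^{-R/4}$, so that $\varepsilon=\lambda$. By (11), at some time $t_2\le t_*$ we have $X\le R^{1/2}/t_*=\lambda R^{7/4}$. At that time $J=O(\lambda R^{7/4})$.

We claim that, within the ball, $\|g\|\le2\zeta$ implies $J<\lambda$. Indeed, (8) gives $\lambda\|w\|^2\le\|w\|\|g\|+e^{-R}$, so

$$\|w\|\le\frac{\|g\|}\lambda+\Big(\frac{e^{-R}}\lambda\Big)^{1/2}\le\frac\lambda{8\Lambda}+\lambda e^{-R/8}\le\frac\lambda{4\Lambda}.$$

Next, $\lambda\|u\|\le\|g\|+\Lambda\|w\|\le\lambda/2$. Finally, $X\le\|w\|\|g\|\le\lambda/32$. These three bounds give $J<\lambda$.

By the claim and the first inequality in (10), $J$ decreases whenever $J\ge\lambda$. So $J=O(\lambda R^{7/4})$ from time $t_2$ onward, as long as the path stays in the ball of radius $R/2$. But then $\|\theta\|^2\le2(J+e^{-R})/\lambda=O(R^{7/4})$, and the path never reaches the boundary. ∎

By Theorem 1, a model is at chance while $\|\theta\|\le R$. If $\lambda<e^{-R/4}$, then $t_*\ge e^{R/5}$. Otherwise Lemma 5 applies for all time. It remains to verify (9) for each algorithm.

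**Gradient flow.** The left side of (9) is zero.

**Gradient descent.** Interpolate the iterates linearly, spending time $\eta_k\le1$ on step $k$. For large $C$ we have $\eta_k\le1/(4\Lambda R^2)$. During step $k$,

$$\|g(\theta(t))-g(\theta_k)\|\le2\Lambda\eta_k\|g(\theta_k)\|\le\frac{\|g(\theta_k)\|}{2R^2}\le\frac{\|g(\theta(t))\|}{R^2}.$$

This gives (9) and proves parts 1 and 2.

**SGD.** Divide the steps into groups of $k=\lceil\eta^{-1/2}\rceil$. Interpolate linearly between the endpoints of each group, spending time $k\eta\le2\sqrt\eta$ on it. Stochastic gradients have norm at most $2\Lambda$ on the ball of radius $R$. If a group starts in the ball of radius $R/2$, all its iterates therefore stay within $2\Lambda k\eta\le1$ of its start.

During that group, $\dot\theta+g(\theta)$ is a sum of two errors. The variation of $g$ contributes at most $8\Lambda^2k\eta$, which is at most $\zeta/2$ for large $C$. The other error is an average of $k$ martingale differences. These have at most $\Lambda$ coordinates, each bounded by $2\Lambda$. By Azuma's inequality in each coordinate, the norm of the average exceeds $\zeta/2$ with probability at most

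$$2\Lambda\exp\Big(-\frac{k\zeta^2}{32\Lambda^4}\Big)\le2\Lambda\exp(-\eta^{-1/4}).$$

The last step uses $\eta\le(\lambda/R)^C$ with $C$ large. A union bound over at most $e^R/\eta$ groups gives failure probability at most $e^{-R}$. Outside this event, (9) holds throughout, and Lemma 5 keeps every iterate in the ball of radius $R$. This proves part 3. ∎

## B Related work

**Explicit state and attention dilution.** The task, the history-invariance requirement, and the comparison between supplied and learned routing come from Anonymous (2026). Liu et al. (2023) document related errors on flip-flop languages. Hahn (2020) bounds the influence of one token by $O(1/n)$ for a fixed model, with a constant that can be exponential in the weights. Barbero et al. (2024) study the resulting collapse of representations. Such bounds leave room for an inverse-polynomial training signal. On its distribution, Theorem 1 makes the signal stretched-exponentially small throughout a ball of polynomial radius. X. Huang et al. (2025) and Kraus et al. (2026) identify obstacles to length generalization under an idealized learner, including retrieval of the latest value.

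**Learning attention.** Han & Ghoshdastidar (2026) prove that certain layerwise schedules fail for a one-layer model, while a three-phase schedule succeeds. Y. Huang et al. (2025) prove positive results for state tracking with chain of thought. Hahn & Rofin (2024) and Abbe et al. (2024) attribute learning difficulty to high sensitivity and high globality, respectively. Our target depends on one sign and is revealed by one token, so it is easy by both measures.

**Lower bounds for gradient methods.** Earlier arguments use large families of nearly orthogonal targets or symmetries of the initialization, usually with noisy or approximate gradients (Shalev-Shwartz et al., 2017; Abbe & Sandon, 2020; Abbe & Boix-Adserà, 2022; Abbe et al., 2022). Malach et al. (2021) derive hardness of training from the absence of weak approximations. The closest strategy is that of Safran & Lee (2022), who combine an approximation bound with a bound on the movement of gradient descent. There, a solution itself needs exponential width or weights. Here, a solution lies at polynomial distance. Lemma 5 is in the spirit of the path-length bounds of Gupta et al. (2021).

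**Mathematical ingredients.** The expansion in Lemma 3 is a discrete analogue of the Chen–Fliess series (Fliess, 1981). Blumer et al. (2026) also treat the older cache as frozen while tracking rotary phases. The matrices in Lemma 4 are phase-weighted Parikh matrices (Mateescu et al., 2001). The link between subsequence counts and polynomials in position appears in Krasikov & Roditty (1997). Polynomials with a prescribed zero and small norm on the circle are classical (Lachance et al., 1979). Building a hard distribution from an annihilating function follows the dual-polynomial method (see Sherstov, 2011).
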